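# Quickest Search Over Dependent Sequences: The Fastest Dependency Kernel

Claude

*Autonomous unpublished manuscript*

***Abstract*—Each of countably many sequences is generated by one of two known distributions $F_0$ and $F_1$ with a common support. A search for an $F_1$ sequence takes one measurement at a time, from any sequence it chooses. The joint law of the labels, called the dependency kernel, is known and arbitrary. This paper asks which kernel makes the search fastest when the marginal probabilities of $F_1$ are prescribed. Speed is first measured by the overhead, the expected number of measurements ever spent on $F_0$ sequences. If the $n$ largest marginals sum to one, the overhead is minimized by making those $n$ events mutually exclusive. If all marginals are at most $\epsilon$, no kernel brings the overhead below $\kappa$ times that of independent labels with marginal $\epsilon$. The constant $\kappa\in(1/2,1)$ is an explicit functional of $(F_0,F_1)$, and it is attained whenever $1/\epsilon$ is an integer. For finite Kullback–Leibler divergences and $\epsilon\to0$, the least delay over all such kernels under an error constraint is determined to first order. Two-state Markov kernels, in contrast, save only a bounded amount of overhead relative to independent labels with the same stationary probability.**

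***Index Terms*—Dependency kernel, ladder variables, quickest search, sequential sampling, two-armed bandit.**

## I. Introduction

A radio looking for an idle channel and a monitor looking for a compromised node both have to locate one abnormal data stream among many, using few noisy measurements. Such streams are often physically coupled, so a measurement of one is informative about others. It is natural to hope that a sufficiently rich coupling could shorten the search dramatically.

Quickest search is well understood when the labels are independent. Lai, Poor, Xin, and Georgiadis [1] proved that a cumulative sum (CUSUM) rule is optimal when discarded sequences cannot be revisited. Malloy, Tang, and Nowak [2] bounded the delay within constant factors. Exact optimality with revisits was established in [3] for coins and in [4] for general distributions. Heydari, Tajer, and Poor [5] introduced a Markov dependency kernel among the labels. Heydari and Tajer [6] let this kernel be unknown, and reported numerically that accounting for it shortens their search and learning procedure.

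These studies take the kernel as given and optimize the strategy. This paper also optimizes the kernel: *for given marginal probabilities, which dependence makes the search fastest, and by how much?* The answer limits what any model of dependence can deliver. It is not evident that the gain is bounded, since the labels of some sequences may encode the location of another abnormal sequence.

We measure speed by the expected number of measurements spent on normal sequences. When the largest marginals sum to one, mutual exclusion is exactly optimal. For a common marginal $1/n$, it multiplies the cost of independent labels by

$$\kappa=\tfrac12\,\mathbb E\{\min(V,V')\},\tag{1}$$

where $V$ and $V'$ are independent copies of the largest likelihood ratio that an abnormal sequence ever shows in favor of being normal. Since $\kappa>1/2$, dependence never halves this cost. For Gaussian measurements, $\kappa\to1$ as the signal weakens. When abnormal sequences are rare and the divergences are finite, the same factor multiplies the search term of the total delay.

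The closest earlier work concerns exactly one abnormal sequence. In that model, Feldman [7] showed for two sequences, and Rodman [8] for many, that sampling the most probable sequence minimizes the expected number of inferior measurements. Keener [9] solved a two-armed problem in terms of ladder variables. Terminating versions are studied in [10], [11]. These results compare strategies under one kernel. To our knowledge, the comparison across all kernels is new. Our proof averages Feldman's value function over two independent draws of the labels. Tracking progress over pairs of inputs is an idea familiar from adversary bounds in query complexity [12]. The single-sequence inequality that we use is a form of Lorden's solution of the one-sided testing problem [13].

Section II gives the model. Section III bounds the cost under an arbitrary kernel, and Section IV identifies the fastest kernel. Sections V and VI treat the total delay and Markov kernels. Section VII applies the results to spectrum sensing, and Section VIII concludes.

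## II. Model and Formulation

### A. Data Model

Sequence $i\in\mathbb N$ has a label $\theta_i\in\{0,1\}$ and is *abnormal* if $\theta_i=1$. A *kernel* is any joint law $\mu$ of $\theta=(\theta_i)$. Given $\theta$, all observations are independent, and those of sequence $i$ have distribution $F_{\theta_i}$. Finite populations are covered by setting the remaining labels to zero.

Let $\mathcal M(\epsilon)$ be the set of kernels with $\mathbb P(\theta_i=1)\le\epsilon$ for all $i$. Let $\mu_\epsilon$ be the kernel with independent Bernoulli$(\epsilon)$ labels.

### B. Sampling Model

At time $t$, a strategy selects a sequence $s_t$ and reads its next observation $Y_t$. Let $\mathcal F_t$ be generated by $Y_1,\dots,Y_t$ and an independent random seed. The selection $s_{t+1}$ is $\mathcal F_t$-measurable and may use knowledge of $\mu$.

A strategy is *linear* if $s_1=1$ and $s_{t+1}\in\{s_t,s_t+1\}$, as in [5], [6]. We also allow skipping and revisiting, so all our lower bounds apply to linear strategies.

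A *terminating* strategy has an almost surely finite stopping time $\tau\ge0$ and declares an $\mathcal F_\tau$-measurable index $\delta$. We write $\tau=\tau_0+\tau_1$, where $\tau_j$ counts the measurements taken from sequences with label $j$.

### C. Problem Formulation

The optimal *overhead* and the optimal *delay* are

$$\mathsf R(\mu)\triangleq\inf\ \mathbb E\Big\{\sum_{t\ge1}(1-\theta_{s_t})\Big\},\qquad 
\mathsf D(\mu,\alpha)\triangleq\inf\big\{\mathbb E\tau:\ \mathbb P(\theta_\delta=0)\le\alpha\big\}.\tag{2}$$

The first infimum is over strategies that sample forever, and the second is over terminating strategies. The overhead isolates the cost of finding an abnormal sequence from the cost of confirming it.

### D. Assumptions and Constants

Throughout, $F_0\ne F_1$ are known, and their densities $f_0,f_1$ with respect to a common measure are positive on the same set. Write $D_0=D_{\rm KL}(f_0\|f_1)$ and $D_1=D_{\rm KL}(f_1\|f_0)$. These are assumed finite only where stated.

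Let $\mathbb P_j$ govern a single sequence with label $j$. Let $\Lambda_k$ be the product of $f_1/f_0$ over its first $k$ observations, with $\Lambda_0=1$. Define

$$\sigma\triangleq\inf\{k:\Lambda_k<1\},\quad c\triangleq\mathbb E_0\sigma,\quad q\triangleq\mathbb P_1(\sigma=\infty),\quad A\triangleq c/q.\tag{3}$$

Here $c<\infty$ because $\mathbb P_0(\Lambda_k\ge1)\le(\int\sqrt{f_0f_1})^k$, and $q=1-\mathbb E_0\Lambda_\sigma\in(0,1)$. Let $V,V'$ be independent, each distributed as $\sup_{k\ge0}1/\Lambda_k$ under $\mathbb P_1$. With $\kappa$ as in (1), set

$$h(x,y)\triangleq A\,\mathbb E\{\min(xV,yV')\},\qquad K\triangleq\kappa A=\tfrac12h(1,1).\tag{4}$$

The *CUSUM rule* is the linear strategy that moves on when the likelihood ratio of the current sequence falls below one. Under $\mu_\epsilon$, it reaches sequence $i$ with probability $(1-\epsilon q)^{i-1}$, so its overhead is $c(1-\epsilon)/(\epsilon q)$. This is optimal, in line with [1], [3], [4], and Appendix F includes a short proof. Thus our benchmark is

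$$\mathsf R(\mu_\epsilon)=A\,\frac{1-\epsilon}{\epsilon}.\tag{5}$$

## III. A Lower Bound for Arbitrary Kernels

Call a function $w(\theta)\ge0$ *admissible* for $\mu$ if

$$\bar w\triangleq\mathbb E\,w(\theta)<\infty\qquad\text{and}\qquad\mathbb E\{w(\theta)\,\theta_i\}\le1\quad\text{for all }i.$$

**Theorem 1:** Let $w$ be admissible for $\mu$, and let $\theta,\theta'$ be independent with law $\mu$. Every terminating strategy with $\mathbb P(\theta_\delta=0)\le\alpha$ satisfies

$$\mathbb E\tau_0\ \ge\ \tfrac12\,\mathbb E\,h\big(w(\theta),w(\theta')\big)-K-K\bar w\alpha-h(\bar w,\alpha).\tag{6}$$

Moreover,

$$\mathsf R(\mu)\ \ge\ \tfrac12\,\mathbb E\,h\big(w(\theta),w(\theta')\big)-K.\tag{7}$$

*Proof:* Each pair of label configurations defines a two-armed problem with value function $h$. A measurement advances that problem only if the two configurations disagree on the sampled sequence. Admissibility bounds the average progress by the probability that the sampled sequence is normal. See Appendix B. ∎

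## IV. The Fastest Kernel

Given $p_1,\dots,p_n$, the *leader rule* samples the sequence $i\le n$ that maximizes $p_i$ times its current likelihood ratio. Ties go to the smallest index.

**Theorem 2:** Let $p_1\ge\dots\ge p_n>0$ sum to one. If $\mathbb P(\theta_i=1)\le p_{\min(i,n)}$ for every $i\in\mathbb N$, then

$$\mathsf R(\mu)\ \ge\ \sum_{1\le i<j\le n}h(p_i,p_j).\tag{8}$$

If, in addition, exactly one of the first $n$ sequences is abnormal almost surely, then equality holds and the leader rule attains it.

*Proof:* We apply Theorem 1, weighting each configuration by the reciprocal of the $p_i$ of its first abnormal sequence. The leader rule is evaluated one pair of sequences at a time. See Appendix C. ∎

In particular, once the $n$ leading sequences are mutually exclusive, further sequences of no larger probability cannot reduce the overhead, whatever their labels encode.

**Theorem 3:** The following statements hold.

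1) For every $\epsilon\in(0,1)$,
$$\kappa A\Big(\frac1\epsilon-1\Big)\ \le\ \inf_{\mu\in\mathcal M(\epsilon)}\mathsf R(\mu)\ \le\ \kappa A\Big(\Big\lceil\frac1\epsilon\Big\rceil-1\Big).\tag{9}$$
Thus $\mathsf R(\mu)\ge\kappa\,\mathsf R(\mu_\epsilon)$ on $\mathcal M(\epsilon)$, and equality is attained when $1/\epsilon$ is an integer.

2) Consider the stationary kernel in which every $n$-th sequence is abnormal, with a uniform random phase. The CUSUM rule has overhead $(1-q/2)A(n-1)$ under this kernel.

3) We have $1/2<\kappa\le1-q/2$. Equality holds on the right if $\Lambda_\sigma$ is $\mathbb P_0$-almost surely constant.

4) If $D_0<\infty$, then
$$\kappa\ \ge\ \frac1{AD_0}\ \ge\ 1-m,\tag{10}$$
where $Z=-\log\Lambda_1$ and $m$ is the supremum of $\mathbb E_0\{Z-t\mid Z>t\}$ over those $t\ge0$ with $\mathbb P_0(Z>t)>0$.

*Proof:* Part 1 follows from Theorems 1 and 2, and the other parts are ladder computations. See Appendix D. ∎

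*Remark 1:* For linear strategies and $\epsilon=1/n$, the best factor lies in $[\kappa,\,1-q/2]$. If the observations are labels flipped with probability $\beta\in(0,1/2)$, then $\Lambda_\sigma=\beta/(1-\beta)$, and both endpoints equal $1/(2(1-\beta))$. Letting $\beta\to0$ shows that the universal constant $1/2$ is also sharp in the sampling model of [6].

*Remark 2:* Correlation coefficients do not reveal the gain. Take $n+1$ sequences. With probability $n^{-2}$ let all be abnormal, and otherwise let a uniformly chosen one be abnormal. These labels are pairwise independent with marginal $1/n$. Yet the leader rule with equal weights has overhead $(1-n^{-2})nK=(1+1/n)\,\kappa\,\mathsf R(\mu_{1/n})$.

**Corollary 1:** Consider finitely many sequences, at least one of which is abnormal almost surely. Suppose that $\mu$ is invariant under a transitive group of permutations, as it is for exchangeable labels. Repeatedly draw a sequence uniformly at random, and sample it until the likelihood ratio of the current visit falls below one. This rule does not use $\mu$, and its overhead is at most $\mathsf R(\mu)/\kappa$. Equality holds when exactly one sequence is abnormal almost surely.

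*Proof:* Given that the fraction of abnormal sequences is $y$, the rule has overhead $A(1-y)/y$. The conditional kernel is still invariant, so all its marginals equal $y$. By (9), every strategy has conditional overhead at least $\kappa A(1-y)/y$. Averaging over $y$ gives the bound, and Theorem 2 gives the equality case. ∎

## V. Delay Under an Error Constraint

**Theorem 4:** Suppose that $D_0,D_1<\infty$, and fix $\alpha_0<1$. As $\epsilon\to0$, uniformly in $\alpha\in(0,\alpha_0]$,

$$\inf_{\mu\in\mathcal M(\epsilon)}\mathsf D(\mu,\alpha)=(1+o(1))\left[\kappa\,\frac{(1-\alpha)A}{\epsilon}+\frac{\log(1/\alpha)}{D_1}\right],\tag{11}$$

$$\mathsf D(\mu_\epsilon,\alpha)=(1+o(1))\left[\frac{(1-\alpha)A}{\epsilon}+\frac{\log(1/\alpha)}{D_1}\right].\tag{12}$$

*Proof:* Inequality (6) controls $\tau_0$, and exchanging the two draws of the labels controls $\tau_1$. Adding a stopping threshold to the leader and CUSUM rules gives matching upper bounds. See Appendix E. ∎

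In this regime, the best dependence multiplies the search term by $\kappa$ and leaves the confirmation term unchanged. By (10), the leading lower bound $1/(\epsilon D_0)$ for vanishing error, obtained in [2] for independent labels, holds under arbitrary dependence.

*Remark 3:* Unlike Theorems 1–3, Theorem 4 needs abnormal sequences to be rare. With exactly one abnormal sequence out of two, either sequence can be used for confirmation. The delay is then asymptotic to $\log(1/\alpha)/\max(D_0,D_1)$ as $\alpha\to0$ [11], and $D_0/D_1$ can be arbitrarily large.

## VI. Markov Kernels

The kernels of [5], [6] satisfy $\mathbb P(\theta_i=1\mid\theta_{i-1}=j)=\epsilon_j$. Their stationary probability is $\epsilon=\epsilon_0/(1-\epsilon_1+\epsilon_0)$.

**Theorem 5:** Let $\mu$ be such a Markov kernel, with $\epsilon_0,\epsilon_1\in(0,1)$ and $\mathbb P(\theta_1=1)\in\{\epsilon_0,\epsilon\}$. Then

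$$\mathsf R(\mu)\ \ge\ \begin{cases}\mathsf R(\mu_\epsilon)&\text{if }\epsilon_1\ge\epsilon_0,\\ \mathsf R(\mu_\epsilon)-2A&\text{if }\epsilon_1<\epsilon_0.\end{cases}\tag{13}$$

*Proof:* In the first case the chain splits into blocks with independent labels. In the second case we bound the odds of each label given all the others. See Appendix F. ∎

The fastest kernel saves about $(1-\kappa)A/\epsilon$ measurements. These Markov kernels save at most $2A$, however small $\epsilon$ is.

## VII. Application to Spectrum Sensing

As in [6], let busy and idle channels produce Gaussian measurements with a common variance. Let their means differ by $d$ standard deviations, and let $Q$ be the standard Gaussian tail function.

By Theorem 2, $K$ is the overhead of the leader rule for two equally likely, mutually exclusive sequences. Whichever is sampled, the log-odds of the true configuration gain an independent $\mathcal N(d^2/2,d^2)$ increment. Hence $K=\sum_{k\ge0}Q(d\sqrt k/2)$. Spitzer's formulas [14, Ch. XII] state that

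$$c=\exp\sum_{k\ge1}\frac{\mathbb P_0(\Lambda_k\ge1)}k,\qquad q=\exp\Big(-\sum_{k\ge1}\frac{\mathbb P_1(\Lambda_k<1)}k\Big).$$

Therefore

$$\kappa=\Big(\sum_{k\ge0}Q(d\sqrt k/2)\Big)\exp\Big(-2\sum_{k\ge1}\frac{Q(d\sqrt k/2)}{k}\Big).\tag{14}$$

Rounded values are as follows.

| $d$ | 0.25 | 0.5 | 1 | 2 |
|---|---|---|---|---|
| $A$ | 37.0 | 10.7 | 3.57 | 1.56 |
| $\kappa$ | 0.87 | 0.77 | 0.64 | 0.53 |
| $1-q/2$ | 0.92 | 0.85 | 0.74 | 0.60 |

At $d=1$, a setting simulated in [6], no occupancy model reduces the overhead by more than about 36% relative to independent channels with the same idle probability. The Gaussian mean excess function is decreasing, so $m=\mathbb E_0\{Z\mid Z>0\}\le d+d^2/2$. By (10), the largest possible relative gain vanishes as $d\to0$. This does not conflict with the simulations in [6], which compare two rules and include an estimation cost.

## VIII. Conclusion

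We have optimized quickest search over the dependency kernel. When the largest marginals sum to one, mutual exclusion minimizes the overhead. For marginals at most $\epsilon$, the overhead is at least $\kappa>1/2$ times that of independent labels with marginal $\epsilon$, and this is exact for integer $1/\epsilon$. For finite divergences, the same constant governs the delay as $\epsilon\to0$. For linear strategies and general $(F_0,F_1)$, the exact factor within $[\kappa,1-q/2]$ remains open.

## Appendix A: Auxiliary Lemmas

Let $M_k=\min_{j\le k}\Lambda_j$ and $u(z)=\mathbb E\min(z,V)$. Since $V\ge1$, we have $u(z)=z$ for $z\le1$.

**Lemma 1:**

a) For $z\ge1$, $\mathbb P(V>z)\le1/z$ and $u(z)\le1+\log z$.

b) For measurable $\varphi\ge0$, $\ \sum_{k\ge0}\mathbb E_0\varphi(M_k)=A\,\mathbb E\{V\varphi(1/V)\}$.

c) For all $z\ge0$, $\ u(z)\le1/A+\mathbb E_0u(z\Lambda_1)$.

d) Every stopping time $N\ge0$ of a single sequence with $\mathbb E_0N<\infty$ satisfies

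$$\frac{\mathbb E_0N}{A}\ \ge\ \mathbb P_1(N=\infty)+\mathbb E_0\{\Lambda_N-u(\Lambda_N)\}\ \ge\ \mathbb P_1(N=\infty).\tag{15}$$

*Proof:* a) Apply the maximal inequality to the $\mathbb P_1$-martingale $1/\Lambda_k$, and integrate the tail bound.

b) Let $0=\sigma_0<\sigma_1<\cdots$ be the times at which $\Lambda_k$ reaches a new strict minimum. By the strong Markov property, the left side equals $c\sum_j\mathbb E_0\varphi(\Lambda_{\sigma_j})$. Under $\mathbb P_1$, each finite $\sigma_j$ is the last such time with conditional probability $q$, and in that case $1/V=\Lambda_{\sigma_j}$. A change of measure gives

$$\mathbb E\{V\varphi(1/V)\}=q\sum_j\mathbb E_1\Big\{\frac{\varphi(\Lambda_{\sigma_j})}{\Lambda_{\sigma_j}};\ \sigma_j<\infty\Big\}=q\sum_j\mathbb E_0\varphi(\Lambda_{\sigma_j}).$$

c) For $z>0$, let $\sigma(z)=\inf\{k\ge0:z\Lambda_k<1\}$. Part b) with $\varphi(x)=\mathbf 1\{x\ge1/z\}$ and a change of measure give, respectively,

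$$\mathbb E_0\sigma(z)=A\,\mathbb E\{V;V\le z\},\qquad\mathbb E_0\Lambda_{\sigma(z)}=\mathbb P(V>z).\tag{16}$$

Thus $u(z)=\mathbb E_0\{z\Lambda_{\sigma(z)}+\sigma(z)/A\}$. For $z\ge1$, conditioning on the first observation proves c) with equality. For $z\le1$,

$$u(z)-\mathbb E_0u(z\Lambda_1)=\mathbb E_0\{z\Lambda_1-u(z\Lambda_1)\}.$$

The function $x-u(x)=\mathbb E(x-V)^+$ is nondecreasing. The right side is therefore at most its value at $z=1$, which is $1/A$.

d) By c), $u(\Lambda_k)+k/A$ is a $\mathbb P_0$-submartingale. By a), $u(\Lambda_k)\le1+\log\sup_j\Lambda_j$, which is $\mathbb P_0$-integrable by the maximal inequality. Optional stopping and dominated convergence give $1\le\mathbb E_0u(\Lambda_N)+\mathbb E_0N/A$. Now use $1=\mathbb P_1(N=\infty)+\mathbb E_0\Lambda_N$ and $u(x)\le x$. ∎

**Lemma 2:** The function $h$ is symmetric, nondecreasing, and positively homogeneous. For nonnegative integrable functions $a,b$ on any measure space, $\int h(a,b)\le h(\int a,\int b)$. Furthermore,

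$$h(x,y)\le Ay\,\big(2+\log(x/y)\big)\qquad(0<y\le x),\tag{17}$$

$$h(x,y)\le K(x+y),\tag{18}$$

$$\int h(xf_1,yf_0)\ \ge\ h(x,y)-y.\tag{19}$$

*Proof:* The initial assertions are inherited from the minimum in (4). By Lemma 1a),

$$\frac{h(x,y)}A=\int_0^\infty\mathbb P(xV>t)\,\mathbb P(yV'>t)\,dt\le\int_0^\infty\min\Big(1,\frac xt\Big)\min\Big(1,\frac yt\Big)dt,$$

which gives (17). Next, $2h(x,y)=h(x,y)+h(y,x)\le h(x+y,x+y)=2K(x+y)$, which is (18).

Inequality (19) is trivial for $y=0$. For $y>0$, its left side is $\mathbb E_0h(x\Lambda_1,y)$, and $h(x,y)=Ay\,\mathbb E\,u(xV/y)$. Apply Lemma 1c) with $z=xV/y$ and average over $V$. ∎

## Appendix B: Proof of Theorem 1

Let $\rho_t$ be the density with respect to $\mu$ of the posterior law of the labels given $\mathcal F_t$, so that $\rho_0=1$. Define

$$\Psi_t\triangleq\frac12\iint h\big(w(\eta')\rho_t(\eta),\ w(\eta)\rho_t(\eta')\big)\,\mu(d\eta)\,\mu(d\eta').\tag{20}$$

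Then $\Psi_0$ is the first term on the right of (6). By (18), for any measurable set $C$ of configurations, the part of $\Psi_t$ coming from $C\times C$ is at most

$$K\int_Cw\,d\mu\int_C\rho_t\,d\mu.\tag{21}$$

In particular, $0\le\Psi_t\le K\bar w$.

*Step 1: One measurement.* Condition on $\mathcal F_t$, and let $s_{t+1}=i$. The next observation has density $g=\int\rho_t(\eta)f_{\eta_i}\,\mu(d\eta)$, and

$$\rho_{t+1}(\eta)=\rho_t(\eta)\,f_{\eta_i}(Y_{t+1})/g(Y_{t+1}).$$

Fix $(\eta,\eta')$, and let $x,y$ be the two arguments of $h$ in (20). By homogeneity $g$ cancels, so the conditional mean of the integrand at time $t+1$ is $\int h(xf_{\eta_i},yf_{\eta'_i})$.

If $\eta_i=\eta'_i$, this equals $h(x,y)$. If $(\eta_i,\eta_i')=(1,0)$, it is at least $h(x,y)-w(\eta)\rho_t(\eta')$ by (19). The remaining case is symmetric. Integrating and using admissibility,

$$\Psi_t-\mathbb E\{\Psi_{t+1}\mid\mathcal F_t\}\le\int_{\eta_i=1}w\,d\mu\int_{\eta'_i=0}\rho_t\,d\mu\le\mathbb P(\theta_{s_{t+1}}=0\mid\mathcal F_t).$$

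Sum over $t<\min(\tau,k)$, take expectations, and let $k\to\infty$. Since $\Psi_t$ is bounded,

$$\mathbb E\tau_0\ge\Psi_0-\mathbb E\Psi_\tau.\tag{22}$$

*Step 2: The terminal value.* Let $C=\{\eta:\eta_\delta=1\}$, and let $e=\int_{C^c}\rho_\tau\,d\mu$ be the posterior error probability. Then $\int_Cw\,d\mu\le1$ and $\mathbb Ee\le\alpha$.

By (21), $C\times C$ contributes at most $K$ to $\Psi_\tau$, and $C^c\times C^c$ contributes at most $K\bar we$. By Lemma 2, the two mixed parts together contribute at most

$$h\Big(\int_{C^c}w\,d\mu\int_C\rho_\tau\,d\mu,\ \int_Cw\,d\mu\int_{C^c}\rho_\tau\,d\mu\Big)\le h(\bar w,e).$$

Lemma 2 also gives $\mathbb E\,h(\bar w,e)\le h(\bar w,\alpha)$. Substituting these bounds in (22) proves (6).

*Step 3: The overhead.* For a strategy with finite overhead, $\alpha_t=\mathbb P(\theta_{s_{t+1}}=0)$ tends to zero. Apply (6) with $\tau=t$, $\delta=s_{t+1}$, and $\alpha=\alpha_t$. By (17), $h(\bar w,\alpha_t)\to0$, and (7) follows. ∎

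## Appendix C: Proof of Theorem 2

*Lower bound.* Let $J$ be the smallest $i<n$ with $\theta_i=1$, and let $J=n$ if there is none. Put $w=1/p_J$. If $\theta_i=1$, then $J\le\min(i,n)$, so $w\le1/p_{\min(i,n)}$. Hence $w$ is admissible.

The union bound gives $\mathbb P(J\le k)\le p_1+\dots+p_k$ for $k<n$. Thus $J$ stochastically dominates an index with law $(p_1,\dots,p_n)$. Since $h(1/p_i,1/p_j)$ is nondecreasing in $i$ and $j$,

$$\frac12\,\mathbb E\,h\big(w(\theta),w(\theta')\big)\ge\frac12\sum_{i,j\le n}p_ip_j\,h\Big(\frac1{p_i},\frac1{p_j}\Big)=\frac12\sum_{i,j\le n}h(p_j,p_i)=K+\sum_{i<j}h(p_i,p_j).$$

The last step uses $h(p_i,p_i)=2Kp_i$. Now (7) gives (8).

*Attainment.* If exactly one of the first $n$ sequences is abnormal, the marginal constraints force it to be sequence $i$ with probability $p_i$. Let $N_j$ be the total number of measurements that the leader rule takes from sequence $j$, and fix $i<j$.

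Suppose that $i$ is abnormal. Its weighted likelihood ratio never falls below $p_i/V'$, where $V'$ is computed from its entire stream. Ties favor $i$, so sequence $j$ receives a $(k+1)$-th measurement only if its own running minimum satisfies $p_jM_k>p_i/V'$. Conditioning on $V'$ and applying Lemma 1b),

$$p_i\,\mathbb E\{N_j\mid\theta_i=1\}\le A\,\mathbb E\{p_iV;\ p_iV<p_jV'\}.$$

When $j$ is abnormal, the same argument with a weak inequality gives

$$p_j\,\mathbb E\{N_i\mid\theta_j=1\}\le A\,\mathbb E\{p_jV';\ p_jV'\le p_iV\}.$$

The right sides add up to $h(p_i,p_j)$. Summing over $i<j$ bounds the overhead by the right side of (8). ∎

## Appendix D: Proof of Theorem 3

1) The constant $w=1/\epsilon$ is admissible on $\mathcal M(\epsilon)$, and (7) gives $\mathsf R(\mu)\ge K/\epsilon-K$. For the upper bound, apply Theorem 2 with $n=\lceil1/\epsilon\rceil$ and $p_i=1/n$. The exclusive kernel has overhead $\binom n2\cdot2K/n=(n-1)K$.

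2) On average, the CUSUM rule visits $(n-1)/2$ normal sequences before the first abnormal one. It discards $(1-q)/q$ abnormal sequences on average, and each is followed by $n-1$ normal ones. Each normal visit has mean length $c$. The total is $c(n-1)(1/q-1/2)$.

3) Since $V\ge1$ and $\mathbb P(V>1)=1-q>0$, we have $\kappa>1/2$. Parts 1 and 2 with $\epsilon=1/n=1/2$ give $\kappa\le1-q/2$. If $\Lambda_\sigma$ is a constant $r$, then $q=1-r$ and $\mathbb P(V=r^{-j})=(1-r)r^j$ for $j\ge0$. Hence

$$2\kappa=\sum_{j\ge0}(1-r^2)\,r^{2j}\,r^{-j}=1+r=2-q.$$

4) By (16), Jensen's inequality, and Wald's identity,

$$-\log\mathbb P(V>z)\le-\mathbb E_0\log\Lambda_{\sigma(z)}=AD_0\,\mathbb E\{V;V\le z\}.$$

Let $v$ be the quantile function of $V$, and let $G(s)=\int_0^sv$. The display says that $AD_0\,G(s)\ge-\log(1-s)$ at $s=\mathbb P(V\le z)$. Taking limits gives the same at $s=\mathbb P(V<z)$. Between these two points $G$ is linear and $-\log(1-s)$ is convex, so the inequality holds on all of $[0,1)$. Consequently,

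$$\kappa=\int_0^1(1-s)v(s)\,ds=\int_0^1G(s)\,ds\ge\frac1{AD_0}.$$

Next let $H=-\log\Lambda_\sigma$, so that $\mathbb E_0H=cD_0$. Decompose according to $\sigma=k$, and condition on the first $k-1$ observations. Since $\log\Lambda_{k-1}\ge0$ on $\{\sigma\ge k\}$, the definition of $m$ gives $\mathbb E_0(H-t)^+\le m\,\mathbb P_0(H>t)$ for $t\ge0$. Integration yields $\mathbb E_0H^2\le2m\,\mathbb E_0H$. Therefore

$$q=\mathbb E_0\{1-\exp(-H)\}\ge\mathbb E_0H-\tfrac12\mathbb E_0H^2\ge(1-m)\,cD_0.\qquad∎$$

## Appendix E: Proof of Theorem 4

All constants below are uniform in $\alpha\le\alpha_0$ and $\mu\in\mathcal M(\epsilon)$. For the lower bounds, consider a strategy with error probability at most $\alpha$ and $\mathbb E\tau<\infty$.

*Step 1: Normal measurements.* Taking $w=1/\epsilon$ in (6) and using (17),

$$\mathbb E\tau_0\ge\frac{(1-\alpha)K}\epsilon-K-A\alpha\Big(2+\log\frac1{\alpha\epsilon}\Big)=\frac{(1-\alpha)K}\epsilon-O\Big(\log\frac1\epsilon\Big).\tag{23}$$

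Under $\mu_\epsilon$, we can replace $K$ by $A$. Let $\ell=1+\log(1/\epsilon)$. Lemma 1a) gives

$$u(x)\le x\,\mathbb P(V>1/\epsilon)+u(1/\epsilon)\le\epsilon x+\ell.$$

Condition on the seed and on the labels and streams of all sequences other than $i$. The number $N_i$ of measurements from sequence $i$ is then a stopping time of its stream, finite under both labels. The event $\{\delta=i\}$ is determined by these $N_i$ measurements. Restrict the nonnegative integrand in (15) to this event, change measure, and average over the conditioning. This gives

$$\mathbb E\{N_i\mid\theta_i=0\}\ge A\big[(1-\epsilon)\,\mathbb P(\delta=i\mid\theta_i=1)-\ell\,\mathbb P(\delta=i\mid\theta_i=0)\big].$$

Multiplying by $1-\epsilon$ and summing over $i$,

$$\mathbb E\tau_0\ge A\Big[\frac{(1-\epsilon)^2(1-\alpha)}\epsilon-\ell\Big]=\frac{(1-\alpha)A}\epsilon-O\Big(\log\frac1\epsilon\Big).\tag{24}$$

*Step 2: Confirmation.* Draw $\theta,\theta'$ independently from $\mu$. Let $\mathbb P$ and $\mathbb P'$ be the joint laws of $\theta$, $\theta'$, and the stopped history when the data are generated by $\theta$ and by $\theta'$, respectively. Under $\mathbb P$, the draw $\theta'$ is independent of $\theta$ and the history. The chain rule gives

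$$D_{\rm KL}(\mathbb P\|\mathbb P')=\mathbb E\sum_{t\le\tau}\big[\theta_{s_t}(1-\theta'_{s_t})D_1+(1-\theta_{s_t})\theta'_{s_t}D_0\big]\le D_1\mathbb E\tau_1+\epsilon D_0\mathbb E\tau_0.$$

The event $\{\theta_\delta=1,\theta'_\delta=0\}$ has probability at least $(1-\alpha)(1-\epsilon)$ under $\mathbb P$, and at most $\alpha$ under $\mathbb P'$. By the data processing inequality,

$$D_{\rm KL}(\mathbb P\|\mathbb P')\ge(1-\alpha)(1-\epsilon)\log\frac1\alpha-\log2\ge(1-\epsilon)\log\frac1\alpha-2.$$

Consequently,

$$\mathbb E\tau\ge\Big(1-\frac{\epsilon D_0}{D_1}\Big)\mathbb E\tau_0+\frac{(1-\epsilon)\log(1/\alpha)-2}{D_1}.$$

Since $1-\alpha\ge1-\alpha_0$, combining this with (23) and (24) proves both lower bounds.

*Step 3: Upper bounds.* For (11), use the leader rule under the uniform exclusive kernel on $\lceil1/\epsilon\rceil$ sequences. For (12), use the CUSUM rule under $\mu_\epsilon$. Their overheads $R$ are at most $K/\epsilon$ and $A/\epsilon$, respectively. Stop when the likelihood ratio of some sequence reaches $B=1/(q\alpha\epsilon^2)$, and declare that sequence.

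In both cases, at most $1/(q\epsilon)$ normal sequences are visited on average. Each reaches $B$ with conditional probability at most $1/B$. The error probability is therefore at most $\alpha\epsilon$, and $\mathbb E\tau_0\le R$.

The measurements from abnormal sequences, in the order taken, form an independent $F_1$ stream. For the leader rule, its likelihood ratio is that of the unique abnormal sequence. For the CUSUM rule, it is at most that of the most recently sampled abnormal sequence, because discarded sequences contribute factors below one. Thus $\tau_1$ is at most the first time this stream's likelihood ratio reaches $B$. For a random walk with finite positive drift $D_1$, the mean passage time over $\log B$ is $(1+o(1))\log B/D_1$ as $B\to\infty$ [15, Ch. 3]. Since $B\ge\epsilon^{-2}$, this holds uniformly in $\alpha$.

Finally, with probability $\alpha(1-\epsilon)$, declare sequence 1 without sampling, and otherwise run the rule above. The error probability is at most $\alpha$, and

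$$\mathbb E\tau\le(1-\alpha+\alpha\epsilon)R+(1+o(1))\frac{\log B}{D_1}.$$

This matches the lower bounds. ∎

## Appendix F: Proof of Theorem 5

We first show that, for any $b>0$,

$$\mathbb P(\theta_i=0\mid\theta_{-i})\ge b\,\mathbb P(\theta_i=1\mid\theta_{-i})\ \text{ a.s. for all }i\quad\Longrightarrow\quad\mathsf R(\mu)\ge Ab,\tag{25}$$

where $\theta_{-i}$ denotes the other labels. Take a strategy with finite overhead, and let $N_i$ count its measurements from sequence $i$. Given $\theta_{-i}$, the other streams, and the seed, $N_i$ is a stopping time of stream $i$, and the event $\{N_i\ge1\}$ is determined. By the hypothesis and (15),

$$\mathbb E\{(1-\theta_i)N_i\}\ge\frac b{1+b}\,\mathbb P(N_i\ge1),\qquad\mathbb E\{(1-\theta_i)N_i\}\ge Ab\,\mathbb P(\theta_i=1,N_i=\infty).$$

The first inequality shows that only finitely many sequences are visited, almost surely. Normal sequences receive finitely many measurements, so some abnormal sequence receives infinitely many. Summing the second inequality over $i$ proves (25). Taking $b=(1-\epsilon)/\epsilon$ proves (5).

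*Case $\epsilon_1\ge\epsilon_0$.* Generate the chain by letting each label copy its predecessor with probability $\epsilon_1-\epsilon_0$, and otherwise be a fresh Bernoulli$(\epsilon)$ variable. The initial probability $\epsilon_0$ corresponds to a fictitious predecessor with label 0. The initial probability $\epsilon$ corresponds to a fresh first label.

Given the copying pattern, the sequences form blocks with independent Bernoulli$(\epsilon)$ labels, possibly after an initial block known to be normal. Any strategy can then be simulated under $\mu_\epsilon$ by treating each block as one sequence and generating the measurements of the initial block from the seed. The simulation has no larger overhead. Hence $\mathsf R(\mu)\ge\mathsf R(\mu_\epsilon)$.

*Case $\epsilon_1<\epsilon_0$.* The conditional odds of $\theta_i=0$ given $\theta_{-i}$ are a product of two factors. The factor from the predecessor, or from the initial law, is at least $(1-\epsilon_0)/\epsilon_0$, because $\epsilon_1,\epsilon\le\epsilon_0$. The factor from the successor is either $\epsilon_0/\epsilon_1$ or $(1-\epsilon_0)/(1-\epsilon_1)$, and both are at least $1-\epsilon_0$. Thus (25) applies with

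$$b=\frac{(1-\epsilon_0)^2}{\epsilon_0}\ge\frac{1-\epsilon_1}{\epsilon_0}-2=\frac{1-\epsilon}\epsilon-2.\qquad∎$$
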